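# ASYMPTOTIC NORMALITY FOR LONGITUDINAL DATA WITHOUT STABILITY OF THE CONDITIONAL COVARIANCES

Claude

*Autonomous unpublished manuscript*

We study marginal models for longitudinal data whose residuals form a martingale difference sequence. We construct an estimating equation whose root is asymptotically normal even if the conditional covariance matrices neither stabilize nor can be estimated. Its confidence ellipsoid is asymptotically no larger than that of working independence, which is invalid in this generality. We also characterize the precisions that are compatible with such a guarantee. It follows that our precision bound cannot be improved, and that no procedure which ignores the order of the subjects can offer the guarantee and adapt to the correlation.

*AMS subject classifications.* Primary 62F12; secondary 62J12, 60F05.

*Key words and phrases.* Generalized estimating equations, martingale, asymptotic normality, calibration, efficiency.

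**1. Introduction.** In a longitudinal study, subject $i$ contributes a vector $y_i=(y_{i1},\dots,y_{im})^T$ of correlated measurements. The marginal models of Liang and Zeger (1986) specify the means $\mu_{ij}(\beta)=\mu(x_{ij}^T\beta)$ and leave the joint law open. The parameter $\beta\in\mathbb R^p$ is estimated from a generalized estimating equation (GEE)

$$\sum_{i=1}^n X_i^TA_i(\beta)^{1/2}R_i^{-1}A_i(\beta)^{-1/2}\varepsilon_i(\beta)=0. \tag{1}$$

Here $X_i=(x_{i1},\dots,x_{im})^T$, $A_i(\beta)=\operatorname{diag}\{\dot\mu(x_{ij}^T\beta)\}$, $\varepsilon_i(\beta)=y_i-\mu_i(\beta)$, and $R_i$ is a working correlation matrix. Inference rests on the asymptotic normality of the root, which Xie and Yang (2003) proved for independent subjects and general designs.

Balan and Schiopu-Kratina (2005) had two further aims: to let the data choose $R_i$, and to replace independence by the assumption that the residuals are martingale differences. For asymptotic normality the second aim was only partly reached. Let $\mathcal V_i$ be the difference between the conditional and unconditional covariance matrices of the $i$th normalized residual. Their condition (C2)′ reads $\max_{i\le n}\lambda_{\max}(\mathcal V_i)\to_P0$. The maximum is nondecreasing and $E\mathcal V_i=0$, so this forces $\mathcal V_i=0$ for all $i$.

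The condition cannot simply be deleted. Let $m=2$ and $y_{ij}=\beta+\varepsilon_{ij}$, with conditionally Gaussian errors of variance one. Let the correlation be $0$ in the first half of the sample, and $\pm1/2$ in the second half, according to the sign of the sum of the errors in the first half. All unconditional correlations vanish, and the usual estimators are equivalent to the sample mean. The sandwich $t$-statistic converges in law to
$$(\xi_1+v^{1/2}\xi_2)/(1+v)^{1/2},\qquad v=1+\tfrac12\operatorname{sign}\xi_1,$$
with $\xi_1,\xi_2$ independent standard normal. This limit is not even centered.

We determine what is possible when no stability condition is imposed. We keep a moment bound and a lower bound on the conditional covariances, and we obtain the following results.

1. There is a GEE whose root is asymptotically normal uniformly over all such martingales. Its confidence ellipsoid is asymptotically no larger than that of working independence (Theorem 2).
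2. If the conditional covariances can be approximated by simple rules, its precision is at least an explicit sum of matrix geometric means. In the absence of a trend, it matches the GEE that knows these covariances (Theorem 3).
3. For piecewise constant covariances, we characterize all precisions attainable by uniformly normal procedures (Theorem 4). The bound in 2 cannot be improved. If a scalar information may vary by a factor $\kappa$, the best guaranteed efficiency, among procedures that are efficient for i.i.d. subjects, is exactly $4\sqrt\kappa/(1+\sqrt\kappa)^2$.
4. A uniformly normal procedure that ignores the order of the subjects cannot adapt to the correlation at all (Theorem 5). One that uses the order can be efficient over a trend-free class of covariance sequences if and only if the class has metric entropy $o(n)$ (Theorem 6).

Weighting by an inverse conditional standard deviation is a known way to restore normality. Luedtke and van der Laan (2016), Bibaut et al. (2021) and Leiner, Dunn and Ramdas (2025) use it when the conditional variances can be estimated. Hadad et al. (2021) use known assignment probabilities, and Lai and Siegmund (1983) use a random sample size. In our setting the sample size is fixed, and a conditional covariance may be a new unknown matrix for each subject.

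Efficiency under structural assumptions on the covariances was obtained by Robinson (1987), Wefelmeyer (1996) and Balan, Dumitrescu and Schiopu-Kratina (2010); see also Dumitrescu and Schiopu-Kratina (2020). Our concern is how much efficiency is compatible with normality under every martingale.

Our method replaces estimation of the covariances by *calibration*: a forecast may be wrong for every subject, provided that its errors cancel in certain sums. This notion was developed by Foster and Vohra (1998). The fixed-point argument that we use is due to Vovk, Takemura and Shafer (2005) and Kakade and Foster (2008). Exponential weighting of the sums appears in Gupta et al. (2022). We couple two such forecasts, one for the covariance of a subject and one for the information in a block of subjects.

Section 2 constructs the estimator and Section 3 gives its limit law and precision. Section 4 contains the converse results. The longer proofs are in the Appendix.

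We write $\langle P,Q\rangle=\operatorname{tr}(P^TQ)$ and $\|P\|=\langle P,P\rangle^{1/2}$. The Moore–Penrose inverse is $P^+$, square roots are symmetric, and $\le$ is the nonnegative definite order. The notation $P\le Q+o_P(1)$ means $P\le Q+\xi_nI$ with $\xi_n\to_P0$. The letter $C$ stands for constants that do not depend on $n$.

The dimensions $m,p$ are fixed, the covariates are nonrandom, and $\mu$ is twice continuously differentiable with $\dot\mu>0$. We omit the argument $\beta$ when it is the true value $\beta_0$. Let $(\mathcal F_i)$ be any filtration to which $(y_i)$ is adapted, and put
$$y_i^*=A_i^{-1/2}\varepsilon_i,\qquad \Sigma_i=E(y_i^*y_i^{*T}\mid\mathcal F_{i-1}),\qquad S_n=\sum_{i\le n}X_i^TX_i .$$
Our conditions are:

**(D)** $S_n$ is nonsingular for large $n$, and $\gamma_n:=\max_{i\le n}\operatorname{tr}(X_iS_n^{-1}X_i^T)\to0$.

**(M)** For some $C$ and $\delta\in(0,2]$, and all $i\le n$,
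$$E(y_i^*\mid\mathcal F_{i-1})=0,\qquad E\|y_i^*\|^{2+\delta}\le C,\qquad \Sigma_i\ge C^{-1}I .$$
Moreover, either $\mu$ is the identity or $\max_{i,j}|x_{ij}^T\beta_0|\le C$.

The law of the data, the filtration and $\beta_0$ may change with $n$. Our limit statements are therefore uniform over the laws satisfying (M) with given constants. The variance function need not be correctly specified. Apart from the bound on the linear predictors, these conditions are weaker than those of Theorem 5 of Balan and Schiopu-Kratina (2005), whose design condition amounts to $n^{1/2}\gamma_n\to0$.

**2. Asymptotic existence and consistency.** We begin with the forecasting result. It is deterministic and is proved in Appendix A.1.

LEMMA 1. *Let $\mathcal K$ be a compact convex subset of a Euclidean space, and let $\omega_t\in[0,\omega]$ be finitely many numbers with $\sum_t\omega_t\le1$. In round $t$, continuous maps $F_{t1},\dots,F_{tN}$ on $\mathcal K$ are announced, with $|\langle F_{ts}(R),Z-R\rangle|\le\Xi$ for all $R,Z\in\mathcal K$. Then a forecast $R_t\in\mathcal K$ is chosen, and finally an arbitrary $Z_t\in\mathcal K$ is revealed. There is a measurable forecasting rule which guarantees*
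$$\max_{s\le N}\Big|\sum_t\omega_t\langle F_{ts}(R_t),Z_t-R_t\rangle\Big|\le\Xi\,\{2\omega\log(2N)\}^{1/2}.$$

In Sections 2 and 3 and their proofs we use standardized coordinates. That is, we replace $X_i$ by $X_iS_n^{-1/2}$ and $\beta$ by $S_n^{1/2}\beta$, so that $\sum_{i\le n}X_i^TX_i=I$.

Divide the subjects into consecutive blocks $b$ of length $\ell=\ell_n$; the last may be shorter. Let $S_{(b)}$ be the sum of $X_i^TX_i$ over block $b$, and $S_{(<b)}$ the sum over the earlier blocks. For $i\in b$, define

$$v_b=\frac{\operatorname{tr}S_{(b)}}p,\quad a_i=\operatorname{tr}(X_iS_{(b)}^+X_i^T),\quad w_i=\frac{v_ba_i}p,\quad q_b=\min\{1,\operatorname{tr}(S_{(<b)}^{-1}S_{(b)})\}, \tag{2}$$

with $q_b=1$ if $S_{(<b)}$ is singular. Then $\sum_bv_b=1$ and $\sum_{i\in b}w_i\le v_b$.

Let $\mathcal L_n$ be a finite list of candidate covariance rules $f=(f_i)_{i\le n}$, where $f_i$ is a symmetric matrix computed from the design and $y_1,\dots,y_{i-1}$. The list may be empty; it matters only for efficiency. We choose $\ell$ and $\mathcal L_n$ so that

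$$\eta_n:=\max_bv_b+\sum_bv_bq_b+\max_iw_i\cdot\log(2+|\mathcal L_n|)\to0. \tag{3}$$

We also choose $L=L_n\ge2$ with $L\to\infty$ and $L=o(\log(1/\eta_n))$. Thus $e^{kL}\eta_n^c\to0$ for all $k,c>0$.

REMARK 1. We have $v_b\le\ell\gamma_n$. If block $b$ ends at $k$, $S_k$ is nonsingular and $\ell\gamma_k<1$, then $q_b\le\ell\gamma_k/(1-\ell\gamma_k)$. Hence (D) implies (3) when $\ell$ and $|\mathcal L_n|$ are fixed or grow slowly enough. If all the $X_i$ are equal, then $w_i=1/n$, and it suffices that $\ell=o(n)$ and $\log(2+|\mathcal L_n|)=o(n)$.

The construction has three steps.

*Step 1: preliminary estimators.* Let $\mathcal I$ be the largest interval containing $0$ on which $L^{-1}\le\dot\mu\le L$ and $|\ddot\mu|\le L$. Put
$$\Theta=\{\beta:x_{ij}^T\beta\in\mathcal I\text{ for all }i\le n,\ j\le m\}.$$
This polyhedron contains $\beta_0$ for large $n$. Let $\tilde\beta_k$ be the maximizer over $\Theta$, of least norm, of the concave function with gradient $\sum_{i\le k}X_i^T\varepsilon_i(\beta)$. It exists because this function is strongly concave in the first $km$ linear predictors, which range over a closed polyhedron.

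Let $\tilde\beta_{(b)}$ be this estimator computed from the blocks before $b$. For $i\in b$, put
$$\tilde A_i=A_i(\tilde\beta_{(b)}),\qquad \tilde y_i=\tilde A_i^{-1/2}\varepsilon_i(\tilde\beta_{(b)}),$$
$$U_i=\tilde A_i^{1/2}X_i,\qquad G_b=\sum_{i\in b}U_i^TU_i,\qquad V_i=U_i(G_b^+)^{1/2}.$$
Note that $V_iG_b^{1/2}=U_i$, and that $\sum_{i\in b}V_i^TV_i$ is the projection onto the range of $G_b$.

*Step 2: the equation.* Before block $b$ we choose a $p\times p$ matrix $\Lambda_b$, and before subject $i$ an $m\times m$ matrix $\mathcal R_i$, subject to
$$L^{-1}I\le\Lambda_b\le2LI,\qquad L^{-1}I\le\mathcal R_i\le2e^{2L}I.$$
Our estimating function is

$$g_n(\beta)=\sum_{i=1}^nW_i\tilde A_i^{-1/2}\varepsilon_i(\beta),\qquad W_i=G_b^{1/2}\Lambda_b^{-1/2}V_i^T\mathcal R_i^{-1}\quad(i\in b). \tag{4}$$

If $\Lambda_b=I$, this is (1) with the variances evaluated at a preliminary estimator.

*Step 3: the forecasts.* Let $\bar y_i$ be the projection of $\tilde y_i$ onto the ball of radius $e^L$. The matrices $\mathcal R_i$ and $\Lambda_b$ are forecasts of, respectively,
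$$Z_i=\bar y_i\bar y_i^T+L^{-1}I\quad\text{and}\quad J_b+L^{-1}I,\qquad\text{where } J_b=\sum_{i\in b}V_i^T\mathcal R_i^{-1}V_i .$$
These outcomes obey the same bounds as their forecasts. We choose the $\mathcal R_i$ by Lemma 1, with weights $w_i$, so as to control all entries of

$$\sum_iW_i(Z_i-\mathcal R_i)W_i^T,\qquad\sum_iU_i^T(Z_i-\mathcal R_i)U_i,\qquad\sum_iw_i\langle\psi(f_i-\mathcal R_i),Z_i-\mathcal R_i\rangle. \tag{5}$$

Here $f$ runs through $\mathcal L_n$, and $\psi(P)=P/\max(1,\|P\|)$.

Let $E_b=J_b+L^{-1}I-\Lambda_b$, and let $Y_b$ solve $\Lambda_b^{1/2}Y_b+Y_b\Lambda_b^{1/2}=E_b$. We choose the $\Lambda_b$ by Lemma 1, with weights $v_b$, so as to control all entries of

$$\sum_bG_b^{1/2}\Lambda_b^{-s}E_b\Lambda_b^{-t}G_b^{1/2}\quad\text{and}\quad\sum_bG_b^{1/2}Y_bG_b^{1/2}, \tag{6}$$

for $(s,t)=(1,1),(\frac12,\frac12),(\frac12,0)$.

Each summand in (5) and (6) is linear in the forecast error. Its coefficient is a continuous function of the forecast, known when the forecast is made. Since $\operatorname{tr}G_b\le pLv_b$ and $\|V_i\|^2\le L^2a_i$,

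$$\|X_i\|^2\le p^2w_i,\qquad\|U_i\|^2\le p^2Lw_i,\qquad\|W_i\|^2\le p^2L^6w_i. \tag{7}$$

Thus Lemma 1 applies to both forecasts with $\Xi=2mp^2L^6e^{2L}$. It allows arbitrary outcomes, so their interaction causes no difficulty. For every data set, the sums in (5) and (6) are bounded by $C\Xi\eta_n^{1/2}\to0$.

Define the observable matrices
$$G=\sum_bG_b,\qquad B=\sum_bG_b^{1/2}\Lambda_b^{1/2}G_b^{1/2}.$$
Both are positive definite. We also need
$$G^0=\sum_iX_i^TA_iX_i,\qquad M=\sum_iX_i^TA_i^{1/2}\Sigma_iA_i^{1/2}X_i,\qquad\mathcal D_n(\beta)=-\frac{\partial g_n(\beta)}{\partial\beta^T},$$
and $D_i=\tilde A_i^{-1/2}A_i^{1/2}$. By (M), $C^{-1}I\le G^0\le CI$, $M\ge C^{-1}I$ and $M=O_P(1)$.

The next proposition is the basis of Theorems 1–3. Its proof is in Appendix A.1.

PROPOSITION 1. *Under* (D) *and* (M):

(i) *each of $G$, $\sum_iW_i\Sigma_iW_i^T$ and $\sum_iW_iD_i\Sigma_iD_iW_i^T$ equals $G^0+o_P(1)$;*

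(ii) *$\sum_iW_iA_i^{1/2}X_i=B+o_P(1)$, and $\sup_{\|\beta-\beta_0\|\le L^2}\|\mathcal D_n(\beta)-B\|\to_P0$;*

(iii) $G^{1/2}B^{-1}G^{1/2}\le(G^{-1/2}MG^{-1/2})^{1/2}+o_P(1)$.

Let $\hat\beta_n$ be the limit of the iteration $\beta\mapsto\beta+B^{-1}g_n(\beta)$ started at $\tilde\beta_n$. If there is no limit, put $\hat\beta_n=\tilde\beta_n$.

THEOREM 1. *Under* (D) *and* (M), *$P(g_n(\hat\beta_n)=0)\to1$, $\hat\beta_n-\beta_0=O_P(1)$, and*

$$B(\hat\beta_n-\beta_0)=g_n+o_P(1). \tag{8}$$

*In the original coordinates, $\hat\beta_n-\beta_0\to_P0$.*

PROOF. The sum $g_n=\sum_iW_iD_iy_i^*$ is a martingale whose conditional covariances add up to $G^0+o_P(1)$. Hence $g_n=O_P(1)$, by Lenglart's inequality. Proposition 1(iii) gives $B^{-1}=O_P(1)$.

By Proposition 1(ii), the iteration has Lipschitz constant $o_P(1)$ on the ball $\|\beta-\beta_0\|\le L^2$. It moves the center by $O_P(1)$. With probability tending to one it is therefore a contraction of this ball into itself, and by Lemma A.1(i) the ball contains $\tilde\beta_n$. The fixed point is a root at distance $O_P(1)$ from $\beta_0$. Integrating $\mathcal D_n$ from $\beta_0$ to $\hat\beta_n$ gives (8).

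Finally, in the original coordinates, $\operatorname{tr}(S_n^{-1}S_k)\le k\gamma_n$ for each fixed $k$. So (D) implies $\lambda_{\min}(S_n)\to\infty$. □

**3. Asymptotic normality.** The covariance matrix that we report for $\hat\beta_n$ is $\Omega_n=B^{-1}GB^{-1}$. We compare it with $\Omega_n^{\rm indep}=G^{-1}MG^{-1}$, the matrix estimated by the sandwich formula under working independence. Let $\lambda_j(\cdot)$ denote the $j$th largest eigenvalue. The following theorem is the principal result.

THEOREM 2. *Under* (D) *and* (M),
$$G^{-1/2}B(\hat\beta_n-\beta_0)\xrightarrow{d}N(0,I).$$
*Moreover, $\lambda_j(G\Omega_n)\le\lambda_j(G\Omega_n^{\rm indep})+o_P(1)$ for every $j\le p$. In particular,*
$$\det\Omega_n\le(1+o_P(1))\det\Omega_n^{\rm indep}.$$

PROOF. A martingale difference array has an asymptotically standard normal sum if it satisfies Lyapunov's condition and its conditional variances add up to $1+o_P(1)$ [Hall and Heyde (1980), Corollary 3.1 and the remarks following it]. By (7),
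$$\sum_iE\|W_iD_iy_i^*\|^{2+\delta}\le L^C\sum_iw_i^{1+\delta/2}\le L^C\eta_n^{\delta/2}\to0 .$$
Proposition 1(i) and the Cramér–Wold device give $(G^0)^{-1/2}g_n\to_dN(0,I)$. The first assertion follows from (8).

The matrices $G\Omega_n$ and $G\Omega_n^{\rm indep}$ are similar to the squares of the two matrices compared in Proposition 1(iii). The other assertions follow from the monotonicity of eigenvalues and the bounds on $M$. □

Thus the ellipsoid $\{\beta:(\beta-\hat\beta_n)^T\Omega_n^{-1}(\beta-\hat\beta_n)\le\chi^2_{p,1-\alpha}\}$ has limiting coverage exactly $1-\alpha$, uniformly under (M). The matrix $\Omega_n$ may remain random and need not converge.

REMARK 2. With the identity link and $X_i=I$, Theorem 2 concerns any adapted sequence of vectors that has a common conditional mean and satisfies (M). An example is a sequence of bounded, nondegenerate inverse-probability-weighted scores from an adaptive experiment.

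We turn to efficiency. Put
$$G_b^0=\sum_{i\in b}X_i^TA_iX_i,\qquad H_b=\sum_{i\in b}X_i^TA_i^{1/2}\Sigma_i^{-1}A_i^{1/2}X_i,\qquad H=\sum_bH_b .$$
The matrix $H$ is the information of the oracle equation, which is (1) with $R_i=\Sigma_i$. The geometric mean of nonnegative definite matrices with a common range is
$$P\#Q=P^{1/2}\{(P^+)^{1/2}Q(P^+)^{1/2}\}^{1/2}P^{1/2}.$$
It is increasing in each argument, and $(sP)\#(tQ)=(st)^{1/2}P\#Q$ [Bhatia (2007), Chapter 4]. We consider an approximation condition and a condition excluding trends:

**(A)** for some nonrandom choice of $f\in\mathcal L_n$, $\ \sum_iw_i\|f_i-\Sigma_i\|\to_P0$;

**(T)** $\sum_b\{\|G_b^0-v_bG^0\|+\|H_b-v_bH\|\}\to_P0$.

THEOREM 3. *Under* (D) *and* (M):

(i) $\Omega_n^{-1}\le H+o_P(1)$;

(ii) *if* (A) *holds, then $B\ge\sum_bG_b^0\#H_b-o_P(1)$;*

(iii) *if* (A) *and* (T) *hold, then $B=G^0\#H+o_P(1)$ and $\Omega_n^{-1}=H+o_P(1)$.*

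The proof is in Appendix A.2. In case (iii), our ellipsoid has the size and shape of the oracle ellipsoid.

One list serves both examples below. For each $r$, take a countable family of bounded Lipschitz functions $\phi$, with symmetric matrix values, that is uniformly dense in the compactly supported continuous ones. Enumerate the rules $f_i=\phi(X_i,\tilde y_{i-1},\dots,\tilde y_{i-r})$, using the original covariates and $\tilde y_i=0$ for $i\le0$. Let $\mathcal L_n$ consist of the first $n$ rules, and let $\ell=\lfloor n^{1/2}\rfloor$. Finite-memory lists are standard in prediction; see Györfi, Lugosi and Morvai (1999).

EXAMPLE 1. Let the covariates be a realization of a bounded i.i.d. sequence with $E(X_1^TX_1)$ nonsingular. Let $\beta_0$ be fixed and $\Sigma_i=R(X_i)$, with $R$ merely measurable. By Hoeffding's inequality and the Borel–Cantelli lemma, averages of a bounded function of $X_i$ converge uniformly over the complete blocks, for almost every design. This gives (3), (T), and $w_i\le C/n$ on those blocks. Condition (A) follows from the strong law, because the functions $\phi$ are dense in $L^1$.

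EXAMPLE 2. Let $X_i=X$, and let $(y_i^*)_{i\in\mathbb Z}$ be stationary, with its natural filtration. The $L^1$ ergodic theorem gives (T). By martingale convergence, $\Sigma_i$ can be approximated in $L^1$ by $\phi(X,y^*_{i-1},\dots,y^*_{i-r})$. By (11) and Lemma A.1(ii), $y^*$ may be replaced here by $\tilde y$. So (A) holds, with no mixing or smoothness assumption.

REMARK 3. The construction is asymptotic and needs a fixed point for each subject. We make no claim about small samples or computing time. When (T) fails, $\hat\beta_n$ may be less efficient than an estimator that relies on nonrandom conditional covariances. The next section shows that some loss of this kind is unavoidable.

**4. Asymptotic optimality.** For the converse results we return to the original coordinates. We take the identity link and $X_i=X$, with $X^TX=I$.

A *procedure* is a pair of statistics $(u_n,K_n)$, a $p$-vector and a $p\times p$ matrix. It is *uniformly normal* if
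$$T_n:=u_n-K_n\beta_0\xrightarrow{d}N(0,I)$$
along every sequence of laws satisfying (M). We call $K_n$ its *precision*. Any estimator with an estimated covariance matrix defines a procedure, whether or not it solves an estimating equation. Ours is $K_n=n^{1/2}B$, $u_n=K_n\hat\beta_n$.

LEMMA 2. *Let $(u_n,K_n)$ be uniformly normal. Let $P_n,P_n'$ satisfy* (M) *with $\beta_0=0$ and agree on $\mathcal F_\tau$, where $\tau=\tau_n$ is an $\mathcal F_0$-measurable index. If $s_n$ is $\mathcal F_\tau$-measurable and $(T_n,s_n)$ converges in law under both sequences, then the two limits coincide.*

PROOF. For $F_n\in\mathcal F_\tau$, the law $P_n'(\cdot\cap F_n)+P_n(\cdot\cap F_n^c)$ satisfies (M). Indeed, it follows the common law up to $\tau$ and then continues with one of the two laws, and its moments are at most the sums of theirs. So $T_n$ has the same limit under this law as under $P_n$. Subtracting, we get
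$$E_n'[\varphi(T_n);F_n]-E_n[\varphi(T_n);F_n]\to0$$
for bounded continuous $\varphi$. Now let $F_n$ be the event that $s_n$ lies in a continuity set of its limit law. □

LEMMA 3. *Suppose that under $P_n$ we have $n^{-1/2}K_n\to_PK$, a constant, and $(u_n,s_n)\to_d(T,s)$ with $T\sim N(0,I)$ and $s\sim N(0,\mathcal J)$. Suppose that for some $c$ and each $\theta$ there are laws $P_{n,\theta}$ with*
$$\log(dP_{n,\theta}/dP_n)=\theta^Ts_n-\tfrac12\theta^T\mathcal J\theta+o_P(1),$$
*under which $u_n-cn^{-1/2}K_n\theta\to_dN(0,I)$. Then $E(Ts^T)=cK$.*

PROOF. By contiguity, $u_n\to_dN(cK\theta,I)$ under $P_{n,\theta}$. By Le Cam's third lemma [van der Vaart (1998), Theorem 6.6], the mean of this limit is $E[T\exp(\theta^Ts-\frac12\theta^T\mathcal J\theta)]$. Differentiate at $\theta=0$. □

Fix $\pi_1,\dots,\pi_k>0$ with sum one, and cut the sample into consecutive segments of lengths $n\pi_t+O(1)$. Let $\mathcal S$ be a finite set of positive definite matrices. For a *profile* $\rho=(R_1,\dots,R_k)\in\mathcal S^k$, let $P_\rho$ be the law under which the $y_i$ are independent and $N(0,R_t)$ on segment $t$. Put $h_t=X^TR_t^{-1}X$. If $\mathcal L_n$ contains these profiles, Theorem 3(ii) shows that our procedure satisfies

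$$n^{-1/2}K_n\ge\sum_t\pi_th_t^{1/2}-o_P(1)\qquad\text{under }P_\rho. \tag{9}$$

THEOREM 4. *Let $K(\rho)$, $\rho\in\mathcal S^k$, be $p\times p$ matrices. There is a uniformly normal procedure with $n^{-1/2}K_n\to K(\rho)$ in $P_\rho$-probability for all $\rho$ if and only if there are matrices $\Gamma_t$, depending only on $R_1,\dots,R_t$, such that for all $\rho$*

$$\sum_{t=1}^k\Gamma_t\Gamma_t^T\le I,\qquad K(\rho)=\sum_{t=1}^k\Gamma_t(\pi_th_t)^{1/2}. \tag{10}$$

In words, a procedure has one unit of variance to spend, and it must allot a share to each segment without knowing the later covariances. The sufficiency proof combines Theorem 2 with the variance-spending idea of Fisher (1998).

PROOF. *Necessity.* Let $s_{n,t}=(n\pi_th_t)^{-1/2}\sum X^TR_t^{-1}y_i$, the sum running over segment $t$. Pass to a subsequence along which $(T_n,s_{n,1},\dots,s_{n,k})$ converges under every $P_\rho$. In the limit, $T$ is standard normal, and $s_1,\dots,s_k$ are independent standard normal vectors.

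Put $\Gamma_t=E(Ts_t^T)$. The inequality in (10) holds because $T-\sum_t\Gamma_ts_t$ has covariance $I-\sum_t\Gamma_t\Gamma_t^T$. The equality follows from Lemma 3, applied to the shifts $\beta_0=n^{-1/2}\theta$, with $c=1$ and $s=\sum_t(\pi_th_t)^{1/2}s_t$. By Lemma 2, profiles that agree up to segment $t$ give the same law of $(T,s_t)$, and hence the same $\Gamma_t$.

*Sufficiency.* Set aside the first $r=\lfloor n^{1/2}\rfloor$ subjects of segment $t$, and let $\hat R_t$ be an element of $\mathcal S$ nearest to their sample covariance. Set aside also the last $r$ subjects of the study, as group $k+1$. Apply Section 2 separately to the remainder of each segment and to this group, with $\ell=1$ and the constant rules from $\mathcal S$ as the list. Denote the resulting procedures by $(u_{n,t},K_{n,t})$.

Let $\hat\Gamma_t=\Gamma_t(\hat R_1,\dots,\hat R_t)$ and $\hat\Gamma_{k+1}=(I-\sum_{t\le k}\hat\Gamma_t\hat\Gamma_t^T)^{1/2}$. Define
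$$u_n=\sum_{t\le k+1}\hat\Gamma_tu_{n,t},\qquad K_n=\sum_{t\le k+1}\hat\Gamma_tK_{n,t}.$$
Under $P_\rho$, $\hat R_t=R_t$ with probability tending to one. By Theorem 3, $n^{-1/2}K_{n,t}\to_P(\pi_th_t)^{1/2}$ for $t\le k$, and $K_{n,k+1}=O_P(r^{1/2})$. So the limiting precision is $K(\rho)$.

Now take any laws satisfying (M), and let $T_{n,t}=u_{n,t}-K_{n,t}\beta_0$. Let $\mathcal G_t$ be the past of the subjects used in $T_{n,t}$. Conditioning on events of $\mathcal G_t$ whose probabilities stay away from zero preserves (M) for these subjects. By Theorem 2,
$$E(\exp\{\mathrm i\xi^TT_{n,t}\}\mid\mathcal G_t)\to\exp(-\|\xi\|^2/2)\quad\text{in }L^1.$$
The matrix $\hat\Gamma_t$ is $\mathcal G_t$-measurable and takes values in a fixed finite set. Conditioning successively for $t=k+1,\dots,1$ gives
$$E\exp\Big\{\sum_t\big(\mathrm i\xi^T\hat\Gamma_tT_{n,t}+\tfrac12\|\hat\Gamma_t^T\xi\|^2\big)\Big\}\to1 .$$
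Since $\sum_t\|\hat\Gamma_t^T\xi\|^2=\|\xi\|^2$, we conclude that $T_n\to_dN(0,I)$. □

For $p=1$, the *efficiency* of a procedure is the ratio of $K_n^2$ to the oracle information $\sum_iX^T\Sigma_i^{-1}X$.

COROLLARY 1. *Let $K(\rho)$ be the limiting precision of a uniformly normal procedure.*

(i) *If $(K^TK)^{1/2}\ge\sum_t\pi_th_t^{1/2}$ for every profile, then equality holds for every profile. Thus* (9) *cannot be improved.*

(ii) *Let $p=1$, $k=2$ and $\pi_2=1/(1+\sqrt\kappa)$, with $\kappa\ge1$. If the limiting efficiency is one at all constant profiles, then at any profile with $h_2=\kappa h_1$ it is at most*
$$e(\kappa)=\frac{4\sqrt\kappa}{(1+\sqrt\kappa)^2}.$$
*Conversely, under* (A), *the efficiency of $\hat\beta_n$ tends to one at constant profiles. It is at least $e(\kappa)-o_P(1)$ whenever all $X^T\Sigma_i^{-1}X$ lie in an interval $[h,\kappa h]$.*

PROOF. (i) We use the norm $\|K\|_*=\operatorname{tr}(K^TK)^{1/2}$, and show by induction that $\Gamma_t\Gamma_t^T=\pi_tI$. Assume this for all indices below $t$. Fix $R_1,\dots,R_t$ and put $R_s=R_t$ for $s>t$. Let
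$$\bar\pi=\sum_{s\ge t}\pi_s,\qquad O=\bar\pi^{-1}\sum_{s\ge t}\pi_s^{1/2}\Gamma_s .$$
Then $\sum_{s\ge t}\Gamma_s\Gamma_s^T\le\bar\pi I$, so $O$ is a contraction by the Cauchy–Schwarz inequality. Moreover,
$$\|K\|_*\le\sum_{s<t}\pi_s\operatorname{tr}h_s^{1/2}+\bar\pi\|Oh_t^{1/2}\|_* .$$
The hypothesis forces $\|Oh_t^{1/2}\|_*\ge\operatorname{tr}h_t^{1/2}$. As $h_t$ is positive definite, $O$ must be orthogonal. Hence
$$\sum_{s\ge t}\|\Gamma_s-\pi_s^{1/2}O\|^2\le p\bar\pi-2p\bar\pi+p\bar\pi=0,$$
which completes the induction. Now (10) gives $\|K\|_*\le\sum_t\pi_t\operatorname{tr}h_t^{1/2}$ for every profile, and (i) follows.

(ii) The first step of the induction uses only constant profiles. Thus $\Gamma_1^2=\pi_1$, $\Gamma_2^2\le\pi_2$ and $|K|\le\pi_1h_1^{1/2}+\pi_2h_2^{1/2}$. Substitution gives the bound $e(\kappa)$.

For the converse, apply Theorem 3 and put $z_b=\{H_b/(hv_b)\}^{1/2}\in[1,\sqrt\kappa]$. Since $(z_b-1)(\sqrt\kappa-z_b)\ge0$,
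$$(1+\sqrt\kappa)\sum_bv_bz_b\ge\sum_bv_bz_b^2+\sqrt\kappa\ge2\Big(\sqrt\kappa\sum_bv_bz_b^2\Big)^{1/2}.$$
Therefore $(\sum_bG_b^0\#H_b)^2\ge e(\kappa)H$. □

REMARK 4. For a common mean and independent subjects with exchangeable correlations, the estimator based on the average correlation is equivalent to the sample mean. Its worst efficiency is the Kantorovich constant $4\kappa/(1+\kappa)^2$. For $\kappa=4$ this is $0.64$, while $e(4)=8/9$.

The usual GEE estimators and sandwich formulas are symmetric in the subjects. The next result shows that no symmetric correction can make them uniformly normal while retaining their adaptation to the correlation.

THEOREM 5. *Let a uniformly normal procedure be invariant under permutations of the subjects. Suppose that $n^{-1/2}K_n$ converges in probability to constants $K$ and $K'$ for i.i.d. $N(0,R)$ and i.i.d. $N(0,R')$ data, respectively, with $R,R'$ positive definite. Then $K=K'$.*

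PROOF. Choose $\sigma>0$ with $\sigma^2I\le R$ and $\sigma^2I\le R'$, and let $Q=N(0,\sigma^2I)$. Comparison of densities shows that, for small $c>0$,
$$N(0,R)=cQ+(1-c)Q_1,\qquad N(0,R')=cQ+(1-c)Q_1',$$
where $Q_1,Q_1'$ are symmetric laws with covariance at least $\sigma^2I$.

Let $\tau$ be binomial $(n,c)$ and $\mathcal F_0$-measurable. Under $P_n$, draw the first $\tau$ subjects independently from $Q$ and the others from $Q_1$. Define $P_n'$ in the same way from $Q_1'$. Both laws satisfy (M), and they agree on $\mathcal F_\tau$. After a random permutation the data are i.i.d. $N(0,R)$ or $N(0,R')$, so the limiting precisions are $K$ and $K'$.

Obtain $P_{n,\theta}$ from $P_n$ by shifting $Q$ by $n^{-1/2}X\theta$. After a random permutation these data are i.i.d. and satisfy (M) with $\beta_0=cn^{-1/2}\theta$. By symmetry of the procedure, $u_n-cn^{-1/2}K_n\theta\to_dN(0,I)$ under $P_{n,\theta}$.

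Along a subsequence, Lemma 3 applies with $s_n=\sigma^{-2}n^{-1/2}\sum_{i\le\tau}X^Ty_i$ and $\mathcal J=c\sigma^{-2}I$. It gives $E(Ts^T)=cK$. The same argument for $P'_n$ gives $E'(Ts^T)=cK'$. These expectations are equal by Lemma 2. □

REMARK 5. Take a common mean, $X=m^{-1/2}(1,\dots,1)^T$, and suppose that the limit in Theorem 5 exists for every nonsingular correlation matrix. By Theorem 4, $K^2\le\inf_RX^TR^{-1}X=1/m$. This is the information in one measurement, so a symmetric procedure gains nothing from the repeated measurements.

Finally, we show that the restriction on the size of $\mathcal L_n$ is sharp. Let $X=I$. Let $\mathcal C_n$ be a set of sequences $\mathbf R=(R_1,\dots,R_n)$ with $C^{-1}I\le R_i\le CI$. Let $N_n(\epsilon)$ be its covering number at radius $\epsilon$ for the distance $n^{-1}\sum_i\|R_i-R_i'\|$, and put $h(\mathbf R)=n^{-1}\sum_iR_i^{-1}$.

THEOREM 6. *Suppose that* (T) *holds uniformly over $\mathcal C_n$, with $\Sigma_i=R_i$, for some $\ell=o(n)$. The following are equivalent.*

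(a) *Some uniformly normal procedure satisfies $n^{-1/2}K_n-h(\mathbf R)^{1/2}\to_P0$, uniformly over $\mathbf R\in\mathcal C_n$, for independent $y_i\sim N(0,R_i)$.*

(b) *$\log N_n(\epsilon)=o(n)$ for every $\epsilon>0$.*

*The implication* (a) $\Rightarrow$ (b) *does not need* (T).

The proof is in Appendix A.2.

## APPENDIX

**A.1.**

PROOF OF LEMMA 1. Add the maps $-F_{ts}$, so that there are $2N$ in all. Put $\zeta_{ts}=\langle F_{ts}(R_t),Z_t-R_t\rangle$ and $c_{ts}=\sum_{r\le t}\omega_r\zeta_{rs}$. For $\theta>0$, let $(p_{ts})_s$ be the probability vector proportional to $\exp(\theta c_{t-1,s})$, and let $F_t=\sum_sp_{ts}F_{ts}$.

By Brouwer's theorem, the map $R\mapsto\operatorname{proj}_{\mathcal K}(R+F_t(R))$ has a fixed point. Let $R_t$ be the lexicographically first one, which is a measurable choice. The defining property of the projection gives $\langle F_t(R_t),Z-R_t\rangle\le0$ for all $Z\in\mathcal K$. Hence $\sum_sp_{ts}\zeta_{ts}\le0$, and by Hoeffding's lemma
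$$\sum_sp_{ts}\exp(\theta\omega_t\zeta_{ts})\le\exp(\theta^2\omega_t^2\Xi^2/2).$$
Multiplying over $t$, we find that each final sum is at most $\theta^{-1}\log(2N)+\theta\omega\Xi^2/2$. Choose $\theta$ to minimize this bound. □

Put $\Delta_b=\min\{1,\max_{i\in b}\|X_i(\tilde\beta_{(b)}-\beta_0)\|\}$, and write $\Delta_i=\Delta_b$ for $i\in b$. For large $n$, the definition of $\Theta$ gives

$$\begin{aligned}\|\tilde A_i^s-A_i^s\|&\le L^C\Delta_i&&(s=1,\pm\tfrac12),\\ \|\tilde y_i-y_i^*\|&\le L^C\Delta_i(1+\|y_i^*\|)&&\text{if }\Delta_i<1.\end{aligned} \tag{11}$$

LEMMA A.1. *Under* (D) *and* (M), *for each fixed $k$:*

(i) *$E\|\tilde\beta_n-\beta_0\|^2\le CL^2$ and $\sum_bv_bE\Delta_b^2\le CL^2\eta_n$;*

(ii) $e^{kL}\sum_iw_iE\{\Delta_i(1+\|y_i^*\|+\|\Sigma_i\|)\}\to0$;

(iii) *if $F_i$ is $\mathcal F_{i-1}$-measurable and $\|F_i\|\le L^k$, then*
$$\sum_iw_i\langle F_i,Z_i-L^{-1}I-\Sigma_i\rangle\to0\quad\text{in }L^1.$$

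PROOF. (i) Let $S_r$ be nonsingular and $d=\tilde\beta_r-\beta_0$. Since $\tilde\beta_r$ is a maximizer over a convex set containing $\beta_0$, we have $d^T\sum_{i\le r}X_i^T\varepsilon_i(\tilde\beta_r)\ge0$. As $\dot\mu\ge L^{-1}$ on $\mathcal I$,
$$L^{-1}d^TS_rd\le d^T\sum_{i\le r}X_i^T\varepsilon_i .$$
Orthogonality of martingale differences gives $E(d^TS_rd)\le CL^2$. The case $r=n$ is the first assertion. If $r$ is the last index before block $b$, then
$$\max_{i\in b}\|X_id\|^2\le d^TS_{(b)}d\le\operatorname{tr}(S_r^{-1}S_{(b)})\,d^TS_rd .$$
So $E\Delta_b^2\le CL^2q_b$. This bound is trivial when $q_b=1$.

(ii) The factor multiplying $\Delta_i$ has bounded moments of order $1+\delta/2$. The conjugate exponent is at least $2$, and $\Delta_i\le1$. By Hölder's inequality and (i), the sum is at most $C(L^2\eta_n)^{\delta/(2+\delta)}$.

(iii) Let $\bar y_i^*$ be the projection of $y_i^*$ onto the ball of radius $e^L$, and put $Z_i^*=\bar y_i^*\bar y_i^{*T}$. By (11),
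$$\|Z_i-L^{-1}I-Z_i^*\|\le e^{CL}\Delta_i(1+\|y_i^*\|),$$
and this holds trivially if $\Delta_i=1$. By (ii), we may replace $Z_i-L^{-1}I$ by $Z_i^*$. The martingale $\sum_iw_i\langle F_i,Z_i^*-E(Z_i^*\mid\mathcal F_{i-1})\rangle$ has variance at most $L^{2k}e^{4L}\eta_n\to0$. Finally,
$$E\|E(Z_i^*\mid\mathcal F_{i-1})-\Sigma_i\|\le E[\|y_i^*\|^2;\|y_i^*\|>e^L]\le Ce^{-\delta L},$$
and $L^ke^{-\delta L}\to0$. □

PROOF OF PROPOSITION 1. We use the following substitution rule. Consider a sum whose $i$th term is a product of two factors from $\{X_i,W_i\}$ or their transposes, at most one factor $\Sigma_i$, and a fixed number of powers $1,\pm\frac12$ of $A_i$ and $\tilde A_i$. By (7), (11) and Lemma A.1(ii), exchanging $\tilde A_i$ and $A_i$ in any factor changes the sum by $o_P(1)$.

In particular, $G=G^0+o_P(1)$. The second sum in (5) and Lemma A.1(iii) then give

$$\sum_iU_i^T\mathcal R_iU_i=\sum_iU_i^T\Sigma_iU_i+L^{-1}G+o_P(1)=M+o_P(1). \tag{12}$$

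Let $\Psi=\sum_bG_b^{1/2}\Lambda_b^{-1}G_b^{1/2}$ and $P_i=U_i^T-G_b^{1/2}\Lambda_b^{-1}V_i^T\mathcal R_i^{-1}$ for $i\in b$. Since $\sum_{i\in b}V_i^TU_i=G_b^{1/2}$,
$$0\le\sum_iP_i\mathcal R_iP_i^T=\sum_iU_i^T\mathcal R_iU_i-2\Psi+\sum_bG_b^{1/2}\Lambda_b^{-1}J_b\Lambda_b^{-1}G_b^{1/2}.$$
We have $J_b\le\Lambda_b+E_b$. By (6), the last sum is at most $\Psi+o(1)$. With (12), this proves

$$\Psi\le M+o_P(1). \tag{13}$$

(i) Using $J_b=\Lambda_b+E_b-L^{-1}I$, (6) and (13), we obtain
$$\sum_iW_i\mathcal R_iW_i^T=\sum_bG_b^{1/2}\Lambda_b^{-1/2}J_b\Lambda_b^{-1/2}G_b^{1/2}=G-L^{-1}\Psi+o(1)=G^0+o_P(1).$$
By the first sum in (5) and Lemma A.1(iii),
$$\sum_iW_i(\Sigma_i+L^{-1}I)W_i^T=G^0+o_P(1).$$
Since $L^{-1}I\le CL^{-1}\Sigma_i$, the term $L^{-1}I$ may be dropped. The factors $D_i$ may then be inserted by substitution.

(ii) By (6) again,
$$\sum_iW_iU_i=\sum_bG_b^{1/2}\Lambda_b^{-1/2}J_bG_b^{1/2}=B-L^{-1}\sum_bG_b^{1/2}\Lambda_b^{-1/2}G_b^{1/2}+o(1).$$
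The subtracted matrix lies between $0$ and $L^{-1/2}G$. So $\sum_iW_iU_i=B+o_P(1)$. By substitution, the same holds for $\sum_iW_iA_i^{1/2}X_i$ and for $\mathcal D_n(\beta_0)=\sum_iW_i\tilde A_i^{-1/2}A_iX_i$.

If $\|\beta-\beta_0\|\le L^2$, then $\|X_i(\beta-\beta_0)\|\le pL^2\eta_n^{1/2}\to0$. Hence $\|A_i(\beta)-A_i\|\le CL^2\eta_n^{1/2}$, and $\|\mathcal D_n(\beta)-\mathcal D_n(\beta_0)\|\le L^C\eta_n^{1/2}\to0$.

(iii) Stack the matrices $G_b^{1/2}G^{-1/2}$ into a matrix $O$, so that $O^TO=I$. Let $\Lambda$ be block diagonal with blocks $\Lambda_b$. Then
$$G^{1/2}B^{-1}G^{1/2}=(O^T\Lambda^{1/2}O)^{-1}\le O^T\Lambda^{-1/2}O\le(O^T\Lambda^{-1}O)^{1/2}=(G^{-1/2}\Psi G^{-1/2})^{1/2}.$$
The first inequality is the matrix Cauchy–Schwarz inequality. The second follows from $OO^T\le I$ and the monotonicity of the square root. Now apply (13). □

**A.2.**

PROOF OF THEOREM 3. (i) Let $B'=\sum_iW_iA_i^{1/2}X_i$. The matrix Cauchy–Schwarz inequality gives
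$$B'^T\Big(\sum_iW_i\Sigma_iW_i^T\Big)^{-1}B'\le H\le CI .$$
By Proposition 1, $B=O_P(1)$ and $BG^{-1}B\le H+o_P(1)$.

(ii) Let $f$ be as in (A). The third sum in (5) and Lemma A.1(iii) give $\sum_iw_i\langle\psi(f_i-\mathcal R_i),\Sigma_i-\mathcal R_i\rangle\to_P0$. Since $\|\psi\|\le1$,
$$\sum_iw_i\min\{\|f_i-\mathcal R_i\|,\|f_i-\mathcal R_i\|^2\}\le\sum_iw_i\|f_i-\Sigma_i\|+o_P(1)\to_P0 .$$
Therefore

$$\sum_iw_i\|\mathcal R_i-\Sigma_i\|\to_P0. \tag{14}$$

The matrix square root is concave, and $Y_b$ is its derivative at $\Lambda_b$ in the direction $E_b$. Hence $J_b^{1/2}\le(\Lambda_b+E_b)^{1/2}\le\Lambda_b^{1/2}+Y_b$. Put $\hat H_b=\sum_{i\in b}U_i^T\mathcal R_i^{-1}U_i$. By the last sum in (6),

$$\sum_bG_b\#\hat H_b=\sum_bG_b^{1/2}J_b^{1/2}G_b^{1/2}\le B+o(1). \tag{15}$$

Call a block *good* if $\Delta_b\le L^{-2}$. By Lemma A.1(i), the weights $v_b$ of the other blocks add up to $o_P(1)$. Their contribution to $\sum_bG_b^0\#H_b$ is thus $o_P(1)$, because $G_b^0\#H_b\le Cv_bI$.

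On a good block, $\|D_i^{-1}-I\|\le C/L$ and $G_b^0\le(1+C/L)G_b$. Convexity of the inverse gives $\mathcal R_i^{-1}\ge\Sigma_i^{-1}-\Sigma_i^{-1}(\mathcal R_i-\Sigma_i)\Sigma_i^{-1}$. Since $\Sigma_i^{-1}$ is bounded,
$$D_i^{-1}\mathcal R_i^{-1}D_i^{-1}\ge\Sigma_i^{-1}-C(L^{-1}+\|\mathcal R_i-\Sigma_i\|)I .$$
Now $U_i=D_i^{-1}A_i^{1/2}X_i$ and $X_i^TA_iX_i\le Ca_iG_b^0$. It follows that
$$H_b\le\hat H_b+r_bG_b^0,\qquad r_b=C\sum_{i\in b}a_i(L^{-1}+\|\mathcal R_i-\Sigma_i\|).$$
Consequently,
$$G_b^0\#H_b\le G_b^0\#\hat H_b+r_b^{1/2}G_b^0\le(1+C/L)\,G_b\#\hat H_b+Cv_br_b^{1/2}I .$$
By (2) and (14), $\sum_bv_br_b\to_P0$, and so $\sum_bv_br_b^{1/2}\to_P0$. Sum over the good blocks and use (15).

(iii) The matrices $G_b^0/v_b$ and $H_b/v_b$ are bounded. Also $H\ge G^0M^{-1}G^0$ by the Cauchy–Schwarz inequality, so $H^{-1}=O_P(1)$. The geometric mean is uniformly continuous on compact sets of positive definite pairs. Hence (T) gives $\sum_bG_b^0\#H_b=G^0\#H+o_P(1)$.

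Let $\bar B=(G^0)^{-1/2}B(G^0)^{-1/2}$, and define $\bar H$ likewise. By (ii), $\bar B\ge\bar H^{1/2}-o_P(1)$. By (i), $\bar B^2\le\bar H+o_P(1)$, and so $\bar B\le\bar H^{1/2}+o_P(1)$. Both assertions follow. □

PROOF OF THEOREM 6. Under (b), choose $\epsilon_n\to0$ with $\log N_n(\epsilon_n)=o(n)$, and let $\mathcal L_n$ be a minimal $\epsilon_n$-net. Then (a) follows from Remark 1 and Theorems 2 and 3(iii).

Suppose that (a) holds and (b) fails. For some $c,\epsilon>0$ and along a subsequence, $\mathcal C_n$ contains at least $e^{2cn}$ sequences at mutual distance at least $\epsilon$. The values of $h(\mathbf R)$ can be covered by polynomially many sets of diameter $1/n$. Passing to a further subsequence, we can thus keep at least $e^{cn}$ of these sequences, on which $h(\mathbf R)$ converges uniformly to a matrix $h$.

Draw $\mathbf R$ uniformly from them, and then draw independent $y_i\sim N(0,R_i)$. Let $P$ be the law of the data, with their natural filtration. The conditional law of $y_i$ is a mixture of centered normal laws, with covariance $\Sigma_i=E(R_i\mid\mathcal F_{i-1})$. So $P$ satisfies (M), and $n^{-1/2}K_n\to_Ph^{1/2}$ by (a).

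Put $y_i'=y_i1\{\|y_i\|\le n^{1/4}\}$ and $\Sigma_i'=E(y_i'y_i'^T\mid\mathcal F_{i-1})$. Then $\Sigma_i'-\Sigma_i\to0$ uniformly. For fixed $\theta$, define
$$\frac{dP_\theta}{dP}=\prod_i(1+\zeta_i),\qquad\zeta_i=n^{-1/2}\theta^T(\Sigma_i')^{-1}y_i'=O(n^{-1/4}).$$
By conditional symmetry, $P_\theta$ is a probability for large $n$. Under it, $y_i$ has conditional mean $n^{-1/2}\theta$ and conditional covariance $\Sigma_i-n^{-1}\theta\theta^T$. Its conditional density is at most twice that under $P$. So $P_\theta$ satisfies (M) with $\beta_0=n^{-1/2}\theta$.

Moreover, $E(dP_\theta/dP)^2\le(1+C/n)^n$, so $P_\theta$ is contiguous to $P$. Hence $u_n$ converges in law to $N(0,I)$ under $P$ and to $N(h^{1/2}\theta,I)$ under $P_\theta$. The Kullback–Leibler divergence decreases under measurable maps and is weakly lower semicontinuous. Expanding $-\log(1+\zeta_i)$, we obtain
$$\theta^Th\theta\le2\liminf_n\operatorname{KL}(P\,\|\,P_\theta)=\liminf_n\frac1n\sum_i\theta^TE(\Sigma_i^{-1})\theta .$$
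Summing over a basis gives $\sum_iE\operatorname{tr}(R_i^{-1}-\Sigma_i^{-1})\le o(n)$. In the identity
$$R_i^{-1}-\Sigma_i^{-1}=-\Sigma_i^{-1}(R_i-\Sigma_i)\Sigma_i^{-1}+\Sigma_i^{-1}(R_i-\Sigma_i)R_i^{-1}(R_i-\Sigma_i)\Sigma_i^{-1},$$
the first term has mean zero, and the second has trace at least $C^{-1}\|R_i-\Sigma_i\|^2$. Therefore

$$\sum_iE\|R_i-\Sigma_i\|^2=o(n). \tag{16}$$

The sequence $(\Sigma_i)$ is a function of the data. By (16), the retained sequence nearest to it equals $\mathbf R$ with probability tending to one. By Fano's inequality, the mutual information between $\mathbf R$ and the data is at least $(c-o(1))n$. By the chain rule, it is also at most
$$\sum_iE\operatorname{KL}\{N(0,R_i)\,\|\,N(0,\Sigma_i)\}\le C\sum_iE\|R_i-\Sigma_i\|^2=o(n).$$
This is a contradiction. □

## REFERENCES

- Balan, R. M., Dumitrescu, L. and Schiopu-Kratina, I. (2010). Asymptotically optimal estimating equation with strongly consistent solutions for longitudinal data. *Math. Methods Statist.* **19** 93–120.
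- Balan, R. M. and Schiopu-Kratina, I. (2005). Asymptotic results with generalized estimating equations for longitudinal data. *Ann. Statist.* **33** 522–541.
- Bhatia, R. (2007). *Positive Definite Matrices.* Princeton Univ. Press.
- Bibaut, A., Dimakopoulou, M., Kallus, N., Chambaz, A. and van der Laan, M. (2021). Post-contextual-bandit inference. *Adv. Neural Inf. Process. Syst.* **34**.
- Dumitrescu, L. and Schiopu-Kratina, I. (2020). Asymptotic results with estimating equations for time-evolving clustered data. arXiv:2011.14017.
- Fisher, L. D. (1998). Self-designing clinical trials. *Stat. Med.* **17** 1551–1562.
- Foster, D. P. and Vohra, R. V. (1998). Asymptotic calibration. *Biometrika* **85** 379–390.
- Gupta, V., Jung, C., Noarov, G., Pai, M. M. and Roth, A. (2022). Online multivalid learning: Means, moments, and prediction intervals. In *Proc. 13th Innovations in Theoretical Computer Science Conference.*
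- Györfi, L., Lugosi, G. and Morvai, G. (1999). A simple randomized algorithm for sequential prediction of ergodic time series. *IEEE Trans. Inform. Theory* **45** 2642–2650.
- Hadad, V., Hirshberg, D. A., Zhan, R., Wager, S. and Athey, S. (2021). Confidence intervals for policy evaluation in adaptive experiments. *Proc. Natl. Acad. Sci. USA* **118** e2014602118.
- Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application.* Academic Press, New York.
- Kakade, S. M. and Foster, D. P. (2008). Deterministic calibration and Nash equilibrium. *J. Comput. System Sci.* **74** 115–130.
- Lai, T. L. and Siegmund, D. (1983). Fixed accuracy estimation of an autoregressive parameter. *Ann. Statist.* **11** 478–485.
- Leiner, J., Dunn, R. and Ramdas, A. (2025). Adaptive off-policy inference for M-estimators under model misspecification. arXiv:2509.14218.
- Liang, K.-Y. and Zeger, S. L. (1986). Longitudinal data analysis using generalized linear models. *Biometrika* **73** 13–22.
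- Luedtke, A. R. and van der Laan, M. J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Ann. Statist.* **44** 713–742.
- Robinson, P. M. (1987). Asymptotically efficient estimation in the presence of heteroskedasticity of unknown form. *Econometrica* **55** 875–891.
- van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge Univ. Press.
- Vovk, V., Takemura, A. and Shafer, G. (2005). Defensive forecasting. In *Proc. Tenth International Workshop on Artificial Intelligence and Statistics.*
- Wefelmeyer, W. (1996). Quasi-likelihood models and optimal inference. *Ann. Statist.* **24** 405–422.
- Xie, M. and Yang, Y. (2003). Asymptotics for generalized estimating equations with large cluster sizes. *Ann. Statist.* **31** 310–347.
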